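# Critical slowing down of the Bayesian lasso at the knots of the lasso path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khare and Hobert proved that the Bayesian lasso Gibbs sampler is geometrically ergodic, with a drift constant that does not involve the penalty $\lambda$. We ask at which penalties the sampler is actually slow, and answer this for a fixed number of predictors and a large sample size $n$. The slow penalties are the knots of the ordinary lasso path. Between knots the convergence rate stays away from one, and we identify its limit. Near a knot where one variable enters or leaves, the spectral gap is asymptotic to $\sqrt{B/n}\,\Lambda(h)$. Here $B$ is a Schur complement, $h$ is a standardized distance to the knot, and $\Lambda$ is the same function for all data sets. The results cover both the original nonreversible sampler and its blocked version. They also hold in a small-noise limit that allows more predictors than observations.

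**MSC subject classifications:** Primary 60J22; secondary 62F15, 62J07.

**Keywords and phrases:** Bayesian lasso, convergence rate, Gibbs sampler, lasso path, spectral gap.

## 1. Introduction

Let $y\in\mathbb R^n$ be a response vector and $X$ an $n\times p$ design matrix. The lasso [14] minimizes the residual sum of squares plus a multiple of $\|\beta\|_1$. As the multiple varies, the estimate traces a piecewise linear path, and variables enter or leave at the knots of this path [2]. The Bayesian lasso of Park and Casella [8] is the model

$$
\begin{aligned}
y\mid\beta,\sigma^2&\sim \mathcal N_n(X\beta,\sigma^2I), &
\beta_j\mid\sigma^2,\tau^2&\overset{ind}\sim \mathcal N(0,\sigma^2\tau_j^2),\\
\tau_j^2&\overset{iid}\sim \text{Exponential}(\lambda^2/2), &
\sigma^2&\sim\text{Inverse-Gamma}(\alpha,\xi),
\end{aligned}
$$

with $\alpha,\xi\ge0$. Their Gibbs sampler for the posterior $\pi$ updates $\sigma^2$, $\tau^2$ and $\beta$ in turn. The blocked sampler of [11] updates $(\beta,\sigma^2)$ jointly. Let $\rho$ and $\tilde\rho$ be the respective spectral radii on the space $L_0^2(\pi)$ of centred functions. The appendix relates $\rho$ to convergence in total variation.

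Khare and Hobert [4] proved geometric ergodicity for $n\ge3$ and all $p,X,\lambda$. Their drift constant is $\max(\gamma,1/2)$, where

$$\gamma=\frac{p}{N+p-2},\qquad N=n+2\alpha .$$

This constant is the same for every $\lambda$. The posterior, too, varies smoothly with $\lambda$ and never sets a coefficient to zero. Are some penalties nevertheless much harder for the sampler than others?

We fix $p$ and take a sequence of problems in which $N\to\infty$ and

$$(G_N,c_N,v_N):=\frac{N}{\lambda^2}\big(X^TX,\;X^Ty,\;y^Ty+2\xi\big)\longrightarrow(G,c,v),\qquad v>0. \tag{1.1}$$

There are two main examples, each indexed by a number $\ell>0$.

- **(A) Large samples.** Here $\alpha,\xi$ are fixed, $n^{-1}(X^TX,X^Ty,y^Ty)$ converges, and $\lambda\sim\ell n$.
- **(B) Small noise.** Here $X,y,\xi$ are fixed, with $p>n$ allowed, $\alpha\to\infty$, and $\lambda\sim\ell\sqrt N$.

Define the convex function

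$$F(x)=\min_{\omega>0}\Big\{\tfrac12\big(v\omega^2-2\omega c^Tx+x^TGx\big)-\log\omega\Big\},\qquad z(x)=-\nabla F(x).$$

With $\omega$ the minimizer, put $b=x/\omega$ and $\kappa=1/\omega$. Then

$$\kappa^2=v-c^Tb,\qquad z(x)=\frac{c-Gb}{\kappa},\qquad \nabla^2F(x)=G-\frac{cc^T}{v+\kappa^2}. \tag{1.2}$$

Thus $x$ minimizes $F+\|\cdot\|_1$ exactly when $b$ minimizes the lasso criterion $\frac12b^TGb-c^Tb+\kappa\|b\|_1$. In (A) and (B), $b$ traverses the whole lasso path as $\ell$ varies.

Let $E(x)=\{j:|z_j(x)|=1\}$. We assume throughout that, for each $J\subseteq\{1,\dots,p\}$, the function $F+\|\cdot\|_1$ has a unique minimizer $x$ among vectors vanishing off $J$, and that $G_{E(x)E(x)}$ is nonsingular. This holds if $G$ is nonsingular. It holds in (B) if the columns of $X$ are in general position [15].

Write $\mathcal X$ for the finite set of these submodel solutions and $x^*$ for the unrestricted solution. Let $A$ be the support of $x^*$, and let $H=\nabla^2F(x^*)$. Coordinate $j$ is *tied* at $x\in\mathcal X$ if $x_j=0$ and $|z_j(x)|=1$. The limit (1.1) is a *knot* if some coordinate is tied at $x^*$, and a *simple knot* if exactly one is. The support of the lasso can change only at a knot.

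Suppose that $j$ is the tied coordinate at a simple knot. Let $\hat F_N$ be $F$ computed from $(G_N,c_N,v_N)$, and let $\hat x_N$ minimize $\hat F_N+\|\cdot\|_1$ among vectors vanishing off $A$. Set

$$B=H_{jj}-H_{jA}H_{AA}^{-1}H_{Aj},\qquad h_N=\sqrt{N/B}\,\big(|\partial_j\hat F_N(\hat x_N)|-1\big).$$

So $h_N$ measures how far the residual correlation of variable $j$ exceeds the threshold for entry. Finally, define

$$\Lambda(h)=\inf_{0\ne\psi\in C_c^\infty(0,\infty)}\frac{Q_h(\psi)}{\int_0^\infty\psi^2/w\,dw},\qquad Q_h(\psi)=\int_0^\infty\Big[\psi'^2+\Big(\frac{(w-h)^2}{4}+\frac12\Big)\psi^2\Big]dw .$$

Section 3.3 shows that $\Lambda(h)$ is the spectral gap of the diffusion with generator $w\,\partial_w^2+(1+hw-w^2)\,\partial_w$ on $(0,\infty)$. It also shows that $\Lambda$ is positive and continuous, with $\Lambda(h)\sim|h|$ as $|h|\to\infty$. We can now state the main result.

**Proposition 1.** *If the limit (1.1) is a simple knot, then*

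$$1-\rho\;\sim\;1-\tilde\rho\;\sim\;\sqrt{B/N}\;\Lambda(h_N).$$

No speed of convergence is assumed in (1.1). The formula therefore covers the critical window, of width $N^{-1/2}$, and the entire approach to it from either side.

The rate away from knots involves a second universal function. Let $\phi_t$ be the $\mathcal N(0,t)$ density. For $|z|\ne1$, let $\Gamma_z:L^2(0,\infty)\to L^2(\mathbb R)$ have kernel

$$\Gamma_z(u,t)=\{\phi_t(|u|-t)\,\phi_t(u-zt)\}^{1/2}.$$

Let $r(z)$ be the second largest eigenvalue of $\Gamma_z^*\Gamma_z$ if $|z|<1$, and the largest if $|z|>1$.

**Proposition 2.** *Suppose that the limit (1.1) is not a knot. Let $a$ be the largest eigenvalue of $(I+\operatorname{diag}(|x_A^*|)H_{AA})^{-1}$. Omitting terms with empty index sets, put*

$$R=\max\Big\{a,\ \max_{j\notin A}r(z_j(x^*)),\ \max_{x\in\mathcal X\setminus\{x^*\}}\ \prod_{j:|z_j(x)|>1}r(z_j(x))\Big\}.$$

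*Then $0<R<1$, $\tilde\rho\to R$, and $\limsup\rho\le R$. If no $x\in\mathcal X$ has a tied coordinate, then also $\rho\to R$.*

For generic designs the last condition excludes only finitely many $\ell$; see the appendix. Together, the two results give the rate at the slowest penalty.

**Proposition 3.** *In (A) or (B), take $\lambda=\ell n$ or $\lambda=\ell\sqrt N$ respectively, with $\ell$ in a compact subinterval of $(0,\infty)$. Suppose that the interval contains a finite, nonzero number of knots. Suppose also that each is simple and interior, and that the support changes there. If $B_{\min}$ is the smallest of their constants $B$, then*

$$\inf_\ell\,(1-\rho)\sim\sqrt{B_{\min}/N}\;\min_{h\in\mathbb R}\Lambda(h).$$

Earlier work on these samplers gives bounds rather than limits. Rajaratnam and Sparks [10] showed that the rate bound in [4] tends to one exponentially fast in $n$. They also identified $\gamma$ as the exact rate for a normal prior with fixed scale. The blocked sampler is trace class [11]. Lee and Zhang [5] bounded its warm-start mixing time by $O(p^2(p\log p+n\log n)^2)$, with a constant depending on $\lambda$, and Cui and Qin [1] obtained polynomial bounds for other likelihoods.

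Several ingredients of our analysis have precedents. Rajaratnam, Roberts, Sparks and Dalal [9] found the deterministic small-noise limit of the sampler and showed that its fixed points are the submodel lasso solutions. Michoel [6] described the Gaussian and shifted Laplace factors of the small-noise posterior away from knots. The term $a$ is the type of rate predicted by the Gaussian approximation of Sahu and Roberts [12]. A slowdown of order $\sqrt n$, caused by steps that are short relative to the posterior, appears for imbalanced binary data in [3]. Localizing an operator near all its fixed points is an idea from semiclassical analysis [13].

## 2. The Bayesian lasso Markov operators

Below, $C$ and $\delta$ are positive constants that do not depend on $N$ and may change from line to line. We always take $N$ large.

Put $u=\lambda\beta/\sigma$ and $t=\lambda^2\tau^2$. Integrating out $\omega=\lambda/(N\sigma)$ gives

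$$\pi(u,t)\propto e^{-\Psi(u)}\prod_{j=1}^p\phi_{t_j}(u_j)e^{-t_j/2},\qquad \Psi(u)=NF_N(u/N), \tag{2.1}$$

where

$$F_N(x)=-\frac1N\log\int_0^\infty\omega^{N-1}e^{-N(v_N\omega^2-2\omega c_N^Tx+x^TG_Nx)/2}\,d\omega .$$

In particular, $\pi(u)\propto e^{-\Psi(u)-\|u\|_1}$. We need three facts.

- **(F1)** We have $0\le\nabla^2F_N\le CI$, and $F_N\to F$ locally uniformly, together with its first two derivatives.
- **(F2)** We have $F(x)\ge-C-\log(1+\|x\|)$, and $\nabla^2F(x)_{E(x)E(x)}$ is positive definite for $x\in\mathcal X$.
- **(F3)** We have $\nabla F_N-\nabla\hat F_N=o(N^{-1/2})$ locally uniformly.

Convexity of $F_N$ follows from Prékopa's theorem. Give $\omega$ the density proportional to the integrand above. Then

$$\nabla F_N=G_Nx-c_N\mathbb E\omega,\qquad \nabla^2F_N=G_N-N\operatorname{Var}(\omega)\,c_Nc_N^T.$$

The log density of $\omega$ has second derivative at most $-Nv_N$, and its mode is within $O(1/N)$ of the minimizer defining $\hat F_N$. By Laplace's method, $\sqrt N(\omega-\text{mode})$ converges with all moments to $\mathcal N(0,1/(v+\kappa^2))$, locally uniformly in $x$. This gives (F1) and (F3). For (F2), the minimizer defining $F$ is $O(1+\|x\|)$, and $G\ge cc^T/v$ implies $\nabla^2F\ge\kappa^2G/(v+\kappa^2)$.

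Given $(\beta,\sigma^2)$, the $t_j$ are independent, with reciprocal inverse Gaussian densities $\phi_{t_j}(|u_j|-t_j)$. Their standard moment formulas give

$$\mathbb E[t_j\mid u]=|u_j|+1,\qquad \operatorname{Var}(t_j\mid u)=|u_j|+2,\qquad \mathbb E[(t_j-|u_j|)^4\mid u]\le C(1+u_j^2), \tag{2.2}$$

and $\operatorname{Var}(1/t_j\mid u)=|u_j|^{-3}$. The score for $u_j$ is $\operatorname{sgn}u_j-u_j/t_j$, which has variance $1/|u_j|$. If $k(t)\in L^2(\pi)$, then $f(u)=\mathbb E[k(t)\mid u]$ is even in each coordinate and smooth off the coordinate hyperplanes. The Cramér–Rao inequality gives

$$|u_j|\,(\partial_jf)^2\le\operatorname{Var}(k(t)\mid u). \tag{2.3}$$

Let $P_\beta,P_\tau,P_\sigma$ be the orthogonal projections that average over the named block given the other two. Let $P=\mathbb E[\,\cdot\mid\tau^2]$. The two Markov operators are $K=P_\sigma P_\tau P_\beta$ and $P_\tau P$.

The map $k\mapsto\mathbb E[k(t)\mid u]$ is unitarily equivalent to the operator $T:L^2(dt)\to L^2(du)$ with kernel

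$$T(u,t)=\{\pi(u\mid t)\,\pi(t\mid u)\}^{1/2}.$$

Hence $P_\tau PP_\tau$, $T^*T$ and $TT^*$ have the same nonzero spectrum. Section 3.1 shows that $T$ is compact. Its largest singular value is 1, the square of the next is $\tilde\rho$, and

$$1-\tilde\rho=\inf_{f=f(u)}\frac{\mathcal D(f)}{\operatorname{Var}f},\qquad \mathcal D(f)=\mathbb E\operatorname{Var}(f\mid t). \tag{2.4}$$

The constant $\gamma$ of [4] controls the *relative* difference between the two samplers. This matters at a knot, where $\sqrt\gamma$ has the same order as the gap.

**Proposition 4.** *If $N>2$, then $1-\rho\ge(1-\sqrt\gamma)(1-\tilde\rho)$. Suppose further that $\gamma\to0$ and $\tilde\rho<1$, and that for some fixed $\delta>0$ the operator $I-T^*T$ has a bounded number of spectral points in $[1-\tilde\rho,(1+\delta)(1-\tilde\rho)]$. Then $1-\rho\sim1-\tilde\rho$.*

*Proof.* Hold $\tau^2$ fixed and let

$$S=\min_\beta\Big\{\|y-X\beta\|^2+\sum_j\beta_j^2/\tau_j^2+2\xi\Big\}.$$

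As in [10], updating $\beta$ and then $\sigma^2$ sends $\sigma^2$ to $(S+\sigma^2\chi_p^2)/\chi^2_{N+p}$, with independent chi-squared variables. This reversible chain multiplies Lipschitz constants by at most $\gamma$, and its stationary law has a finite mean. Bounded Lipschitz functions therefore have lag-$i$ autocovariances $O(\gamma^i)$. By the spectral theorem and density, the norm of the chain on centred functions is at most $\gamma$ (compare [7]). Thus $\Delta=P_\beta P_\sigma-P$ satisfies

$$\|\Delta\|^2=\|P_\beta P_\sigma P_\beta-P\|\le\gamma,\qquad \Delta=(I-P)\Delta(I-P).$$

Let $Y$ be the restriction of $I-P$ to centred functions of $(\beta,\sigma^2)$, and put $L=Y^*Y$. The spectrum of $L$ lies in $[l_0,1]$ and contains $l_0=1-\tilde\rho$. Since $K=(P_\sigma P_\tau)(P_\tau P_\beta)$, its nonzero spectrum on $L_0^2(\pi)$ is that of

$$P_\tau P_\beta P_\sigma P_\tau=I-(L-Y^*\Delta Y).$$

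Take $\theta\in[0,1]$ and $\zeta\notin\operatorname{spec}L$. The operator $L-\theta Y^*\Delta Y-\zeta$ is invertible if $I-\theta\Delta Y(L-\zeta)^{-1}Y^*$ is. By the polar decomposition of $Y$, this holds when

$$\sqrt\gamma\,\sup_{l\in\operatorname{spec}L}\frac{l}{|l-\zeta|}<1. \tag{2.5}$$

So each spectral point of $L-Y^*\Delta Y$ lies within $\sqrt\gamma\,l$ of some $l\in\operatorname{spec}L$. This proves the first claim.

For the second, let $d$ bound the number of spectral points and fix $\epsilon<\delta$. There is a radius in $(l_0,(1+\epsilon)l_0)$ at distance at least $\epsilon l_0/(2d)$ from $\operatorname{spec}L$. For small $\gamma$, (2.5) holds on the circle of that radius about zero. The associated Riesz projection is norm continuous in $\theta$ and nonzero at $\theta=0$, so it is nonzero at $\theta=1$. Hence $1-\rho\le(1+\epsilon)l_0$. $\square$

## 3. Proof of the limit theorems

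### 3.1. Localization

We begin with the one-coordinate operators.

**Proposition 5.** *For $|z|\neq1$, $\Gamma_z$ is Hilbert–Schmidt. If $|z|<1$, then $\|\Gamma_z\|=1$ and $1/4\le r(z)<1$. Also $r(0)\le1/2$. If $|z|>1$, then*

$$\frac{|z|+1}{2z^2}\le r(z)\le\frac1{|z|}.$$

*Proof.* By symmetry take $z\ge0$. The homogeneous function $(|u|-t)^2+(u-zt)^2$ vanishes only at the origin. Therefore

$$\Gamma_z(u,t)^2\le t^{-1}e^{-\delta(u^2/t+t)}, \tag{3.1}$$

which is integrable.

Let $z<1$ and $q=1-z^2$. The two factors of $\Gamma_z^2$ are the conditional densities of a pair $(u,t)$ in which $t$ is exponential with mean $2/q$ and $u\mid t\sim\mathcal N(zt,t)$. So the top singular value is 1. It is simple because the kernel is positive. Testing with the function $t$ and using (2.2) gives $r(z)\ge1-q/2-q^2/4\ge1/4$. With $\Phi$ the standard normal distribution function,

$$\iint\Gamma_0^2=4\int_0^\infty\phi_1\Phi=\tfrac32,$$

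so $r(0)\le1/2$.

Let $z>1$. Then $\Gamma_z(u,t)\le z\,\Gamma_{1/z}(zu,z^2t)$, with equality for $u>0$. The kernel on the right has squared operator norm $1/z$. Restricting it to $u>0$ and applying it to its top singular vector gives squared norm at least $1/z$ times the probability that $u>0$ under the law with parameter $1/z$. That probability is $(1+1/z)/2$. $\square$

For $x\in\mathcal X$ and small $\eta>0$, define the boxes

$$U_x=\{u:\|u/N-x\|_\infty<\eta\},\qquad S_x=\{t\in(0,\infty)^p:\|t/N-|x|\,\|_\infty<\eta\}.$$

Distinct elements of $\mathcal X$ have distinct supports. So the $U_x$ are disjoint, and so are the $S_x$. Put $T_x=1_{U_x}T1_{S_x}$. Let $T'$ be the analogue of $T$ for the model containing only the variables in $E(x)$, and let $T_x'$ be its block at $x$.

**Proposition 6.** *The operator $T$ is Hilbert–Schmidt, and for small $\eta$,*

$$\Big\|T-\sum_{x\in\mathcal X}T_x\Big\|\to0,\qquad \Big\|T_x-T'_x\otimes\bigotimes_{j\notin E(x)}\Gamma_{z_j(x)}\Big\|\to0. \tag{3.2}$$

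*Moreover $\|T_x'\|\to1$, and for $x\ne x^*$,*

$$\|T_x\|^2\to\prod_{j:|z_j(x)|>1}r(z_j(x))<1. \tag{3.3}$$

*Proof.* Write $s=t/N$ and $\bar u=u/N$. The mode of $\pi(u\mid t)$ is $Nm$, where $m=m_N(s)$ minimizes $F_N(m)+\sum_jm_j^2/(2s_j)$. We set $m_j=0$ when $s_j=0$. Substituting $m_j=\sqrt{s_j}\,m_j'$ makes this problem uniformly strongly convex. It follows that $s_N\to s$ implies $m_N(s_N)\to m_\infty(s)$, where $m_\infty(s)$ is the unique solution of $m_j=s_jz_j(m)$ for all $j$. By the optimality conditions, $|m_\infty(s)|=s$ exactly when $s=|x|$ for some $x\in\mathcal X$, and then $m_\infty(s)=x$.

By (F1),

$$\pi(u\mid t)\le\prod_j(1+Cs_j)^{1/2}\phi_{t_j}(u_j-Nm_j).$$

Consequently

$$T(u,t)^2\le e^{-N\Theta/2}\prod_j\frac{(1+Cs_j)^{1/2}}{t_j},\qquad \Theta=\sum_j\frac{(\bar u_j-m_j)^2+(|\bar u_j|-s_j)^2}{s_j}. \tag{3.4}$$

We claim that $\Theta\ge\delta(1+\|s\|_1)$ outside $\bigcup_xU_x\times S_x$. Convexity, (F1) and (F2) give $F_N(m)\ge F_N(0)-C-\|m\|_1/8$. Comparing $m$ with zero gives $\sum_jm_j^2/s_j\le C+\|m\|_1/4$. The Cauchy–Schwarz step used in [4], namely $\|m\|_1^2\le\|s\|_1\sum_jm_j^2/s_j$, now yields

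$$\Theta\ge\sum_j\frac{(s_j-|m_j|)^2}{2s_j}\ge\frac{\|s\|_1}{2}-\|m\|_1\ge\frac{\|s\|_1}{4}-C\|s\|_1^{1/2}.$$

This proves the claim for large $\|s\|_1$. If $s$ is bounded and $\Theta\to0$ along a sequence, every limit point satisfies $\bar u=m_\infty(s)$ and $|\bar u|=s$. It is therefore the centre of one of the boxes, and the claim follows.

Apply the claim to half of the exponent in (3.4), and use the other half to integrate over $u$. The integral of $T^2$ outside the boxes is at most

$$Ce^{-\delta N}\int\prod_j(1+t_j)^{1/2}t_j^{-1/2}e^{-\delta t_j}\,dt\to0.$$

The integral over the boxes is finite by (3.4). This proves that $T$ is Hilbert–Schmidt and gives the first limit in (3.2).

Now fix $x$. Write $E=E(x)$, $Z=E^c$ and $z=z(x)$. Let $M(t)=\int e^{-\Psi}\prod_j\phi_{t_j}(u_j)\,du$. The heat equation gives

$$\partial_{t_j}\log M=\tfrac12\,\mathbb E\big[(\partial_j\Psi)^2-\partial_j^2\Psi\mid t\big].$$

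On $S_x$, strong log-concavity gives $\mathbb E[\|u-Nm\|^2\mid t]\le p\max_jt_j\le CN$. Also $\nabla\Psi$ is $C/N$-Lipschitz. Given $\epsilon>0$, for small $\eta$ and large $N$ we therefore have

$$|\partial_{t_j}\log M-z_j^2/2|\le\epsilon\ \text{ on }S_x,\qquad |\partial_j\Psi+z_j|\le\epsilon\ \text{ on }U_x.$$

Integrate these bounds from $t_Z=0$ and $u_Z=0$. On $U_x\times S_x$ we obtain

$$T(u,t)=T'(u_E,t_E)\,e^{\vartheta}\prod_{j\in Z}\Gamma_{z_j}(u_j,t_j),\qquad |\vartheta|\le\epsilon(\|u_Z\|_1+\|t_Z\|_1).$$

The kernel of the second difference in (3.2) is thus bounded in absolute value by $T'$ times

$$\Big(e^{\epsilon(\|u_Z\|_1+\|t_Z\|_1)}-1+1\{\|(u_Z,t_Z)\|_\infty\ge\eta N\}\Big)\prod_{j\in Z}\Gamma_{z_j}(u_j,t_j).$$

By (3.1) and $2|u|\le u^2/t+t$, the $L^2$ norm of this factor tends to zero as $N\to\infty$ and then $\epsilon\to0$. Moreover $\|T'\|=1$. By the first limit in (3.2), changing $\eta$ changes $T_x$ and $T_x'$ by $o(1)$. This proves the second limit.

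If $x\ne x^*$, then some $|z_j(x)|>1$, so $\limsup\|T_x\|<1$ by Proposition 5. The blocks act between mutually orthogonal subspaces and $\|T\|=1$, so $\|T_{x^*}\|\to1$. Applying this conclusion to the model on $E(x)$, whose unrestricted solution is $x$, gives $\|T_x'\|\to1$. Then (3.3) follows from (3.2). $\square$

### 3.2. The rate between knots

*Proof of Proposition 2.* Here $E(x^*)=A$. Consider the model on $A$, and change signs so that $x^*_A>0$. Put $D=\operatorname{diag}(x_A^*)$. Let $x_N\to x_A^*$ minimize $F_N+\|\cdot\|_1$ in this model, and write

$$u=Nx_N+\sqrt N\,u',\qquad t=Nx_N+\sqrt N\,t'.$$

The density of $t'$ given $u'$ converges pointwise to that of $\mathcal N(u',D)$. The gradient of $-\log\pi(u\mid t)$ in $u'$ is

$$\bar Hu'+\operatorname{diag}(t/N)^{-1}(u'-t'), \tag{3.5}$$

where $\bar H$ is the average of $\nabla^2F_N$ between $x_N$ and $u/N$. It converges locally uniformly to $H_{AA}u'+D^{-1}(u'-t')$. Uniform strong log-concavity gives convergence of the normalizing constants. Hence the rescaled kernel $T'_{x^*}$ converges pointwise to the kernel associated with the Gaussian pair

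$$u'\sim\mathcal N(0,H_{AA}^{-1}),\qquad t'\mid u'\sim\mathcal N(u',D).$$

To dominate the kernel, let $u'_0$ be the conditional mode. On the box we have $\bar H\ge\delta I$, while (3.5) is $C$-Lipschitz and vanishes at $u_0'$. Thus

$$\|u'\|\le C(\|u'-u_0'\|+\|u'-t'\|).$$

By (3.4), the rescaled kernel is at most $Ce^{-\delta(\|u'\|^2+\|t'\|^2)}$. The convergence therefore holds in Hilbert–Schmidt norm.

The squared canonical correlations of the Gaussian pair are the eigenvalues of $(I+DH_{AA})^{-1}$. By Mehler's formula, its two largest squared singular values are $1$ and $a$. Proposition 6 now gives $\tilde\rho\to R$, and Proposition 5 gives $0<R<1$. Proposition 4 gives $\limsup\rho\le R$.

If no $x\in\mathcal X$ has a tied coordinate, the same argument applies to every $T_x'$. All blocks then converge, after rescaling, to compact operators. The number of eigenvalues of $T^*T$ above $R/2$ stays bounded, and Proposition 4 gives $\rho\to R$. $\square$

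The proof that $\tilde\rho\to R<1$ used only the form (2.1), properties (F1) and (F2), and uniqueness of the submodel solutions. We will apply it to a conditional distribution in Section 3.4.

### 3.3. The scaling function

We use a classical one-dimensional duality. Let $W\in C^2[0,w_0]$, and let $\nu\propto e^{-W}$ on $(0,w_0)$. Take a nonzero, centred, locally absolutely continuous $g\in L^2(\nu)$ with $\mathbb E_\nu[wg'^2]<\infty$, and put

$$\psi_g(w)=e^{W(w)/2}\int_0^wge^{-W}.$$

Then $\psi_g\in H_0^1(0,w_0)$ and $\psi_g'-W'\psi_g/2=ge^{-W/2}$. Integration by parts gives

$$\int\Big[\psi_g'^2+\Big(\frac{W'^2}{4}+\frac{W''}{2}\Big)\psi_g^2\Big]=\int g^2e^{-W}=-\int g'\psi_ge^{-W/2}.$$

There is no boundary term at zero, because $\psi_g=O(\sqrt w)$ and $\liminf_{w\downarrow0}wg(w)^2=0$. By Cauchy–Schwarz,

$$\frac{\mathbb E_\nu[wg'^2]}{\operatorname{Var}_\nu g}\ge\frac{\int[\psi_g'^2+(W'^2/4+W''/2)\psi_g^2]}{\int\psi_g^2/w}. \tag{3.6}$$

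Let $\nu_h$ be $\mathcal N(h,1)$ conditioned to be positive. Taking $W=(w-h)^2/2$ and $w_0\to\infty$ shows that $\mathbb E_{\nu_h}[wg'^2]\ge\Lambda(h)\operatorname{Var}_{\nu_h}g$.

Conversely, given $\psi\in C_c^\infty(0,\infty)$, choose a centred $g$ with $g'=\psi e^{W/2}/w$. Then

$$\int wg'^2e^{-W}=\int\frac{\psi^2}{w}=-\int g\Big(\psi'-\frac{W'\psi}2\Big)e^{-W/2}\le\Big(Q_h(\psi)\int g^2e^{-W}\Big)^{1/2}.$$

The two inequalities give the spectral gap formula

$$\Lambda(h)=\inf_{0\ne g'\in C_c^\infty(0,\infty)}\frac{\mathbb E_{\nu_h}[wg'^2]}{\operatorname{Var}_{\nu_h}g}. \tag{3.7}$$

**Proposition 7.** *The function $\Lambda$ is positive, $\log\Lambda$ is Lipschitz, and $\Lambda(h)\sim|h|$ as $|h|\to\infty$. Any subspace of $H_0^1(0,\infty)$ on which $Q_h(\psi)\le4\Lambda(h)\int\psi^2/w$ has dimension bounded by an absolute constant.*

*Proof.* For $\psi\in C_c^\infty(0,\infty)$ and smooth $q$, expanding $\int(\psi'-q\psi)^2\ge0$ gives $\int\psi'^2\ge-\int(q'+q^2)\psi^2$. For $h\le0$, the choice $q=1/w-\sqrt{h^2+2}/2$ yields $\Lambda(h)\ge\sqrt{h^2+2}$. The logarithm of $(w-h)^2/4+1/2$ is 1-Lipschitz in $h$. Hence $\Lambda$ is positive everywhere and $\log\Lambda$ is 1-Lipschitz.

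For $h>0$, the choices $q=1/w+(w-h)/2$ and $q=(h-w)/2$ give

$$Q_h(\psi)\ge\int(h/w-1)\psi^2,\qquad Q_h(\psi)\ge\int\psi^2 .$$

If $\psi$ is supported in $(0,2h/3)$, then $\int\psi^2\le36Q_h(\psi)/h^2$, and so $h\int\psi^2/w\le(1+36/h^2)Q_h(\psi)$. If $\psi$ is supported in $(h/3,\infty)$, then $h/w\le1+3|w-h|/h$ gives $h\int\psi^2/w\le(1+6/h)Q_h(\psi)$.

Split a general $\psi$ using $\chi_1^2+\chi_2^2=1$, subordinate to these intervals, with $|\chi_i'|\le C/h$. Since $\sum_iQ_h(\chi_i\psi)\le(1+C/h^2)Q_h(\psi)$, we obtain $\Lambda(h)\ge(1-o(1))h$. For the matching upper bounds, $g(w)=w$ gives $\Lambda(h)\le\mathbb E_{\nu_h}w/\operatorname{Var}_{\nu_h}w\sim|h|$ as $h\to\pm\infty$.

For the last claim put $\bar h=1+|h|$, so that $\Lambda(h)\le C\bar h$. The set where $8\Lambda(h)/w>(w-h)^2/4$ is covered by $(0,C/\bar h)$ and an interval of length at most $C$ on which $w\ge\bar h/C$. Divide each interval into $d$ equal cells, and suppose that $\psi$ vanishes at all their endpoints. On a cell with left endpoint $w_1$,

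$$\psi(w)^2\le(w-w_1)\int_{\text{cell}}\psi'^2.$$

The two intervals therefore contribute at most $C(d\bar h)^{-1}\int\psi'^2$ to $\int\psi^2/w$. For a large absolute $d$ this gives $Q_h(\psi)\ge8\Lambda(h)\int\psi^2/w$. Hence the dimension is at most $2d+2$. $\square$

### 3.4. The rate at a knot

*Proof of Proposition 1.* Relabel and change a sign so that coordinate 1 is tied and $z_1(x^*)=1$. Put

$$\theta=\sqrt{B/N},\qquad w=\theta u_1,\qquad e_N=\theta\Lambda(h_N).$$

Since $h_N=o(\sqrt N)$, we have $e_N\to0$.

*Step 1: the marginal law of $u_1$.* Write its density as a constant times $e^{-|u_1|-\bar\Psi(u_1)}$. The function $\bar\Psi$ is convex, and

$$\bar\Psi'=\mathbb E[\partial_1\Psi\mid u_1],\qquad \bar\Psi''=\mathbb E[\partial_1^2\Psi\mid u_1]-\operatorname{Var}(\partial_1\Psi\mid u_1). \tag{3.8}$$

In particular, $\operatorname{Var}(\partial_1\Psi\mid u_1)\le C/N$.

Condition on any sequence of values $u_1=o(N)$. Let $u^\circ$ minimize $V=\Psi+\|\cdot\|_1$ over the other coordinates. Then $u^\circ/N\to x^*$. On $Z=(A\cup\{1\})^c$ we have $|z_j(x^*)|<1$, so $u_Z^\circ=0$. For $\|u-u^\circ\|_\infty\le\eta N$ with $\eta$ small, Taylor's formula gives

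$$
\begin{aligned}
V(u)-V(u^\circ)&=\frac{(u-u^\circ)^T\bar H(u-u^\circ)}{2N}+\sum_{j\in Z}\big(|u_j|+u_j\,\partial_j\Psi(u^\circ)\big)\\
&\ge\delta\Big(\frac{\|u_A-u_A^\circ\|^2}{N}+\|u_Z\|_1\Big),
\end{aligned}
$$

where $\bar H$ is an average of $\nabla^2F_N$. The cross terms are absorbed because they are at most $C\eta\|u_Z\|_1$. Outside this box, convexity gives $V(u)-V(u^\circ)\ge\delta\|u-u^\circ\|$.

By dominated convergence, $(u_A-u_A^\circ)/\sqrt N\to\mathcal N(0,H_{AA}^{-1})$ and $u_Z/\sqrt N\to0$, with all moments. Expanding $\partial_1\Psi$ about $u^\circ$ in (3.8), and using (F3) when $u_1=0$, we find

$$N\bar\Psi''(u_1)\to B,\qquad \bar\Psi'(0)=\partial_1\hat F_N(\hat x_N)+o(N^{-1/2}).$$

Choose $\eta_N\to0$ with $1+|h_N|=o(\eta_N\sqrt N)$, and let $\mathcal I=\{0<u_1<\eta_NN\}$. On $\mathcal I$ the density of $w$ is proportional to $e^{-W}$, where $W'(0)=-h_N+o(1)$ and $W''\to1$ uniformly. Let $\tilde h_N$ be the zero of $W'$ if $W'(0)<0$, and let $\tilde h_N=-W'(0)$ otherwise. Then, uniformly on $\mathcal I$,

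$$W''=1+o(1),\qquad W'(w)=(1+o(1))(w-\tilde h_N),\qquad \tilde h_N=(1+o(1))h_N+o(1). \tag{3.9}$$

Proposition 7 gives $\Lambda(\tilde h_N)\sim\Lambda(h_N)$.

*Step 2: the upper bound on the gap.* Passing to subsequences, assume that $h_N\to h\in[-\infty,\infty]$. For $u_1<0$, the density of $u_1$ is at most $e^{-|u_1|}$ times its value at zero. Together with (3.9) and log-concavity, this gives the following limits in distribution and in all moments:

- $w\to\nu_h$, if $h$ is finite;
- $|h_N|\,w\to\text{Exponential}(1)$, if $h=-\infty$;
- $w-\tilde h_N\to\mathcal N(0,1)$, if $h=\infty$.

In the last two cases take $f=|u_1|$. By (2.2),

$$\frac{\mathcal D(f)}{\operatorname{Var}f}\le\frac{\mathbb E(|u_1|-t_1)^2}{\operatorname{Var}|u_1|}=\frac{\mathbb E|u_1|+3}{\operatorname{Var}|u_1|}\sim\theta|h_N|\sim e_N .$$

In the first case take $f=g(\theta|u_1|)$ with $g'\in C_c^\infty(0,\infty)$. Taylor's formula and (2.2) give

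$$\mathcal D(f)\le\mathbb E\big(g(\theta t_1)-g(\theta|u_1|)\big)^2=\theta\,\mathbb E_{\nu_h}[wg'^2]+o(\theta).$$

By (2.4) and (3.7), $1-\tilde\rho\le(1+o(1))e_N$ in every case.

*Step 3: slow functions depend essentially on $u_1$ alone.* Let $\mathcal H$ be the span of the eigenfunctions of $f\mapsto\mathbb E[\mathbb E[f\mid t]\mid u]$ with eigenvalues at least $1-3e_N$. It contains the constants. All estimates in this step are uniform over unit vectors $f\in\mathcal H$. Put $g(u_1)=\mathbb E[f\mid u_1]$.

The singular value decomposition gives $f=\mathbb E[k(t)\mid u]$ for some $k$ with $\|k\|^2-\|f\|^2\le\mathcal D(f)/(1-3e_N)$. Thus $f$ is even in $u_1$, and (2.3) gives

$$\mathbb E\big[|u_1|(\partial_1f)^2\big]\le(1+o(1))\mathcal D(f). \tag{3.10}$$

Given $u_1=o(N)$, the pairs $(u_j,t_j)_{j>1}$ have a density of the form (2.1), with $F_N(u_1/N,\cdot)$ in place of $F_N$. The unrestricted solution of its limiting problem has no tied coordinate. By Section 3.2, its spectral gap is bounded below uniformly on $\mathcal I$. Since $t_1$ is independent of these pairs given $u_1$,

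$$\mathbb E[\operatorname{Var}(f\mid u_1);\mathcal I]\le C\,\mathbb E\operatorname{Var}(f\mid u_1,t)\le C\,\mathcal D(f). \tag{3.11}$$

For $p=1$ this is trivial.

By Fubini's theorem, $g$ is locally absolutely continuous on $(0,\infty)$, with

$$g'=\mathbb E[\partial_1f\mid u_1]-\operatorname{Cov}(f,\partial_1\Psi\mid u_1).$$

On $\mathcal I$, the squared covariance multiplied by $u_1$ is at most $C\eta_N\operatorname{Var}(f\mid u_1)$. Hence (3.10) and (3.11) imply

$$\mathbb E[u_1g'^2;\mathcal I]\le(1+o(1))\mathcal D(f). \tag{3.12}$$

We next show that $\mathbb E[f^2;\mathcal I^c]\to0$. We have $\|T^*(f\sqrt\pi)\|^2=1-\mathcal D(f)\to1$. By (3.2) and (3.3), $\mathbb E[f^2;u\notin U_{x^*}]\to0$ for every fixed $\eta$. This remains true for $\eta=\eta_N$ if $\eta_N$ decreases slowly enough, as we may assume.

On $U_{x^*}$ we have $\partial_1\Psi\le-1/2$. Reflecting a positive $u_1$ therefore multiplies $\pi(u)$ by at most $e^{-u_1}$. Since $f$ is even, (3.11) gives, for fixed $l>0$,

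$$\mathbb E[f^2;\mathcal I^c]\le e^{-l}+\mathbb E[g^2;0<u_1<l]+o(1).$$

Fix $l'>l$. By (3.9), the ratio of the largest to the smallest value of the density of $u_1$ on $(0,l')$ tends to one. With $\bar g$ the Lebesgue average over that interval, the Poincaré inequality for the Legendre operator gives

$$\int_0^{l'}(g-\bar g)^2\,du_1\le l'\int_0^{l'}u_1g'^2\,du_1.$$

By (3.12), $\mathbb E[g^2;0<u_1<l]\le2l/l'+o(1)$. Letting $l'\to\infty$ and then $l\to\infty$ proves the assertion.

Taking $f=1$ shows that $\pi(\mathcal I)\to1$. For centred unit vectors $f\in\mathcal H$, (3.11) now gives

$$\operatorname{Var}(g\mid\mathcal I)\to1. \tag{3.13}$$

*Step 4: conclusion.* For centred $f\in\mathcal H$, regard $g-\mathbb E[g\mid\mathcal I]$ as a function of $w$ on $\mathcal I$. Let $\psi$ be its transform from Section 3.3, extended by zero. The map $f\mapsto\psi$ is linear, and it is injective by (3.13). Combining (3.6), (3.9), (3.12) and (3.13) gives

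$$\frac{\mathcal D(f)}{\operatorname{Var}f}\ge(1-o(1))\,\theta\,\frac{Q_{\tilde h_N}(\psi)}{\int\psi^2/w}\ge(1-o(1))\,e_N. \tag{3.14}$$

By Step 2, an eigenfunction for $\tilde\rho$ belongs to $\mathcal H$. Hence $1-\tilde\rho\sim e_N$.

The left side of (3.14) is at most $3e_N$, so Proposition 7 bounds $\dim\mathcal H$. Proposition 4, with $\delta=1$, then gives $1-\rho\sim e_N$. $\square$

*Proof of Proposition 3.* Every sequence $\ell_N$ in the interval has a convergent subsequence, along which Proposition 1 or 2 applies. This gives the asymptotic lower bound.

For the upper bound, take a knot $\ell_0$ attaining $B_{\min}$, with support $A$ and tied coordinate $j$. For $\ell$ near $\ell_0$, let $x^A$ be the solution restricted to $A$. Variable $j$ belongs to the lasso support exactly when $|z_j(x^A)|>1$. Since the knot is isolated and the support changes, $|z_j(x^A)|-1$ changes sign at $\ell_0$. Its sample version is continuous in $\ell$ and converges to it. We can therefore choose $\ell_N\to\ell_0$ for which $h_N$ is a minimizer of $\Lambda$, and Proposition 1 completes the proof. $\square$

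## 4. Discussion

The Bayesian lasso does not select variables, but its Gibbs sampler is sensitive to the penalties at which the lasso does. At a knot, the likelihood cancels the slope of the prior on one side of zero. The tied coordinate $u_j$ then spreads over a range of order $N^{1/2}$, while each iteration moves it by about $|u_j|^{1/2}$, which is of order $N^{1/4}$. Crossing the range takes of order $N^{1/2}$ iterations.

The effect is visible in stationary output. When $h_N$ is bounded, the calculation with $f=|u_j|$ in Step 2 shows that $|\beta_j|/\sigma$ has lag-one autocorrelation $1-O(N^{-1/2})$ under the blocked sampler. A run length that is adequate between knots can therefore be too short at a knot.

Three cases remain open here. We have not allowed $p$ to grow. Proposition 1 does not cover knots with several tied coordinates. Finally, when a submodel solution has a tie but $x^*$ does not, we obtain the limit of $\tilde\rho$ but only an upper bound for $\rho$.

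## 5. Appendix

**Total variation.** Suppose that $T$ is compact and $\rho>\sqrt\gamma$. This holds for large $N$ whenever we have identified the limit of $\rho$. We show that $\rho$ is the infimum of the numbers $\varrho$ for which the total variation distance after $i$ steps is $O(\varrho^i)$ from almost every starting point.

Start from $(\beta_0,\tau_0^2)$ with every $\beta_{0j}\ne0$. Put

$$R_0=\|y-X\beta_0\|^2+\sum_j\beta_{0j}^2/\tau_{0j}^2+2\xi,\qquad u=\lambda\beta_0/\sigma.$$

After one step, the density relative to $\pi$ is $\pi(\sigma^2\mid\beta_0,\tau_0^2)\,\pi(t\mid u)/\pi(\sigma^2,t)$. Here

$$\pi(\sigma^2,t)\propto\sigma^{-N-2}e^{-S/(2\sigma^2)-\|t\|_1/2}\det\big(I+X\operatorname{diag}(\tau^2)X^T\big)^{-1/2},$$

and $S\le R_0+\sigma^2\sum_ju_j^2/t_j$. The squared $L^2(\pi)$ norm of the relative density is therefore at most a finite multiple of

$$\iint\sigma^{-N-2p-2}e^{-R_0/(2\sigma^2)+2\|u\|_1}\prod_j\frac{(1+t_j)^{1/2}}{t_j}e^{-u_j^2/(2t_j)-t_j/2}\,dt\,d\sigma^2 .$$

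Each $t_j$ integral is $O(1/|u_j|)$, so this is finite. Hence every $\varrho>\rho$ is valid.

Conversely, suppose that some $\varrho<\rho$ is valid, and let $K_0f=Kf-\mathbb E_\pi f$. Then $\langle K_0^if,g\rangle=O(\varrho^i)$ for bounded $f$, and for bounded $g$ supported where the implied constant is bounded. Both classes are dense in $L^2(\pi)$. The corresponding matrix elements of the resolvent extend analytically to $|\zeta|>\varrho$.

By the proof of Proposition 4, the nonzero spectrum of $K_0$ is that of a compact operator plus an operator of norm at most $\sqrt\gamma$. A spectral point of modulus $\rho$ is therefore isolated. The analytic extension forces its Riesz projection to vanish, which is a contradiction.

**The exceptional penalties.** In (A) and (B), write $(G,c,v)=\ell^{-2}(G^0,c^0,v^0)$. At a submodel solution with support $J$ and sign vector $s$, (1.2) gives

$$z_j=\frac{c^0_j-G^0_{jJ}(G^0_{JJ})^{-1}c^0_J}{\kappa\ell^2}+G^0_{jJ}(G^0_{JJ})^{-1}s,\qquad j\notin J.$$

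Suppose that the last term is never $\pm1$, which is a generic condition on the design. Then each $(J,s,j)$ gives at most two values of $\kappa\ell^2$ with $|z_j|=1$, and each value determines $\ell$ through (1.2). So ties occur for only finitely many $\ell$.

**The last term in $R$ is needed.** Take

$$G=\begin{pmatrix}20&100\\100&550\end{pmatrix},\qquad c=(3,10)^T,\qquad v=1.3.$$

Then $x^*=(0.1,0)^T$, $\kappa=1$ and $z(x^*)=(1,0)^T$. Since $a<0.39$ and $r(0)\le1/2$, the first two terms of $R$ are at most $1/2$.

In the submodel containing only variable 2, $\kappa^2=1.3-(10-\kappa)/55$. This gives $1.066<\kappa<1.067$ and $1<z_1<1.3$. By Proposition 5, $R>0.68$. No submodel solution has a tie, so $\rho\to R$. In this example the limiting rate exceeds both contributions from the neighbourhood of the lasso solution.
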